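\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\cC{\mathcal C}
\def\cF{\mathcal F}
\def\cM{\mathcal M}
\def\one{\mathbf 1}
\def\eps{\varepsilon}

\begin{document}

\title{Uniqueness in law for nondegenerate stochastic Volterra integral equations with memory and state-dependent delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic Volterra integral equations whose coefficients depend on the past of the state. The coefficients and their derivatives in the outer time variable are bounded, the drift is only measurable in the path, and the diffusion matrix is uniformly elliptic on the diagonal. We prove uniqueness in law when this matrix has modulus of continuity $r^{1/2}\log^{\alpha}(1/r)$ in the supremum norm with $\alpha<1/4$, and we give a scalar, time-dependent counterexample for every $\alpha>1/4$. We also prove uniqueness in law when the matrix is a Lipschitz function of the state at finitely many state-dependent lags. Each delay may be a nonnegative Lipschitz function of the present state, or a Lipschitz functional of the path whose lag increases at a rate bounded below. For general delay functionals uniqueness in law fails, even if the delay is continuously differentiable and uniformly close to a constant.
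\end{abstract}

\noindent\textbf{MSC}: Primary: 60H20, 34K50; Secondary: 34K43, 93E20\\
\textbf{Keywords}: Stochastic Volterra integral equations, state-dependent delay, uniqueness in law, generalized coupling, unpredictable paths.

\section{Introduction}

Stochastic Volterra integral equations (SVIEs) describe systems that remember their past. Their optimal control was studied by Yong \cite{Yong} and by Agram and {\O}ksendal \cite{AO}. Konan and Aman \cite{KA} considered coefficients that depend on the state through $X(s-\delta)$, with a fixed $\delta>0$. Such an equation is solved explicitly on successive intervals of length $\delta$. In many models, however, the delay depends on the state, and it may vanish \cite{HKWW}. A feedback control may also depend on the whole path. It is then no longer clear that the equation determines the law of the state.

This paper is concerned with that question for the equation
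\begin{equation}\label{SVIE}
\left\{
\begin{array}{ll}
\displaystyle X(t)=x_0(t)+\int_0^t b(t,s,X)\,ds+\int_0^t\sigma(t,s,X)\,dB(s), & t\in[0,T],\\[3mm]
X(t)=x_0(t), & t\le 0,
\end{array}\right.
\end{equation}
in $\R^n$, where $b(t,s,X)$ and $\sigma(t,s,X)$ depend on the path up to time $s$. A feedback control $u$ can be included in the coefficients. Uniqueness in law is what gives a meaning to the performance functional
\[
J(x_0,u)=\E\Big[\int_0^T f(t,X,u(t,X))\,dt+g(X(T))\Big].
\]
Throughout, the coefficients and their derivatives in $t$ are bounded, and the matrix $\Sigma(t,x)=\sigma(t,t,x)$ is uniformly elliptic.

For Markov equations, continuity of $\Sigma$ gives uniqueness in law, by the theorem of Stroock and Varadhan \cite{SV}. For general path dependence, the best result we know is due to Kulik and Scheutzow \cite{KS}. It requires $\Sigma$ to be H\"older continuous in the supremum norm with an exponent strictly greater than $1/2$. Hamaguchi \cite{Ham} adapted their method to Volterra equations with completely monotone kernels. A state-dependent delay lies just outside this range. Indeed, if $\delta$ is Lipschitz, then near a Brownian path the map $x\mapsto x(t-\delta(t,x))$ inherits only L\'evy's modulus $r^{1/2}\log^{1/2}(1/r)$.

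Deterministic equations with a Lipschitz history do not have this difficulty. They are well posed by Driver's theorem \cite{Dr}, and their optimal control is studied in \cite{JMWZZ}. See \cite{Rez} for what can happen with a history that is not Lipschitz. With elliptic noise, a delay $\delta(X(t))$ that is bounded away from zero can be treated by applying \cite{SV} step by step. That argument does not apply to delays that vanish or that depend on the recent path.

We prove three results. Put $\omega_\alpha(r)=r^{1/2}\log^\alpha(e+1/r)$.
\begin{itemize}
\item If $\Sigma$ has modulus $\omega_\alpha$ with $\alpha<1/4$, then \eqref{SVIE} is unique in law (Theorem \ref{main}). For every $\alpha>1/4$ there is a scalar, time-dependent counterexample (Theorem \ref{ex1}). In particular, the H\"older exponent $1/2$ is sufficient and no smaller exponent is.
\item Uniqueness in law holds if the history is Lipschitz and $\Sigma$ is a Lipschitz function of the state at finitely many Lipschitz state-dependent lags of two standard types (Theorem \ref{sdd}). The first type includes $t-\delta(X(t))$ for every Lipschitz $\delta\ge0$. The second consists of lags that increase at a rate bounded below, such as threshold lags.
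\item Some restriction on the lag is necessary. There is a continuously differentiable delay functional $\delta$, as close to $1$ as we wish, for which
\begin{equation}\label{bad}
dX(t)=\Big(1+\tfrac12\sin X\big(t-\delta(t,X)\big)\Big)dB(t),\qquad X=0\ \text{ on }(-\infty,0],
\end{equation}
has two strong solutions with mutually singular laws (Theorem \ref{ex2}).
\end{itemize}
We do not decide the case $\alpha=1/4$. Singular kernels and degenerate noise are not treated, and no claim is made about pathwise uniqueness.

As in \cite{KS} and in the earlier work \cite{HMS}, we steer a well-posed equation towards a given solution and pay for the steering with a Girsanov density. Our well-posed equation has a small constant delay. In \cite{KS} the density tends to $1$, and this is where the exponent must exceed $1/2$. In our setting it need not tend to $1$. However, the drift that keeps the two paths within distance $r$ oscillates at a frequency of about $1/r$. We let $r$ increase along a random schedule and show that the \emph{average} of the densities tends to $1$. The schedule is an unpredictable path in the sense of Benjamini, Pemantle and Peres \cite{BPP}, of the kind constructed by H\"aggstr\"om and Mossel \cite{HM}. Such paths were used to bound averaged likelihood ratios in \cite{ACHZ}.

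The counterexamples pass one bit from each scale to the next by a statistical test. This resembles the construction of Bramson and Kalikow \cite{BK} for $g$-measures, and the time intervals accumulate as in Tsirelson's example \cite{Ts}. Crossing the scale $2^{-k}$ takes a time of about $k^{-4\alpha}$, which explains the exponent $1/4$. In \eqref{bad} the delay gains the necessary logarithm by selecting fast increments \cite{OT} of the past path.

Section 2 fixes the setting and removes the drift. Section 3 constructs the coupling. Sections 4 and 5 prove the uniqueness theorems, and Section 6 gives the counterexamples. Section 7 applies the results to a consumption problem.

\section{Formulation of the problem}

Fix a Lipschitz function $x_0:(-\infty,T]\to\R^n$. Matrices carry the Frobenius norm, and filtrations satisfy the usual conditions. We use the following notation.
\begin{itemize}
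\item $\cC$ is the set of continuous $x:[0,T]\to\R^n$ with $x(0)=x_0(0)$, and $\|\cdot\|$ is the supremum norm on $[0,T]$. Each $x\in\cC$ is extended by $x_0$ to negative times.
\item $x^{[t]}=x(\cdot\wedge t^+)$ is the stopped path. A Borel function $\varphi$ is non-anticipative if $\varphi(t,x)=\varphi(t,x^{[t]})$.
\end{itemize}
Our standing assumptions are the following.
\begin{description}
\item[(A1)] The functions $b(t,s,x)\in\R^n$ and $\sigma(t,s,x)\in\R^{n\times n}$, $0\le s\le t\le T$, are Borel, depend on $x$ only through $x^{[s]}$, and are $C^1$ in $t$. Moreover $b,\sigma,\partial_tb,\partial_t\sigma$ are bounded.
\item[(A2)] $\Sigma(t,x)=\sigma(t,t,x)$ is continuous in $x$ and invertible, with $|\Sigma|,|\Sigma^{-1}|\le K$.
\end{description}
Any Borel non-anticipative feedback control may therefore enter the drift. We first reduce \eqref{SVIE} to
\begin{equation}\label{SDE}
dX(t)=\Sigma(t,X)\,dW(t),\qquad X(0)=x_0(0).
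\end{equation}

\begin{proposition}\label{red}
Assume {\bf(A1)}--{\bf(A2)}. Then \eqref{SVIE} has a weak solution. If \eqref{SDE} is unique in law, then so is \eqref{SVIE}.
\end{proposition}

\begin{proof}
By the stochastic Fubini theorem, \eqref{SVIE} is equivalent to
\[
dX(t)=\Sigma(t,X)\big(\theta_t\,dt+dB(t)\big),\qquad
\Sigma(t,X)\theta_t=\mu(t,X)+\int_0^t\partial_t\sigma(t,s,X)\,dB(s),
\]
where $\mu(t,x)=\dot x_0(t)+b(t,t,x)+\int_0^t\partial_tb(t,s,x)ds$ is bounded. In terms of $W=B+\int_0^\cdot\theta_sds$, the second relation reads
\begin{equation}\label{theta}
\Sigma(t,X)\theta_t+\int_0^t\partial_t\sigma(t,s,X)\theta_s\,ds=\mu(t,X)+\int_0^t\partial_t\sigma(t,s,X)\,dW(s).
\end{equation}
This linear Volterra equation has a bounded kernel, so it determines $\theta$.

Let $(X,B)$ solve \eqref{SVIE} under $\P$. Then $\sup_t\E\exp(c|\theta_t|^2)<\infty$ for some $c>0$. By Jensen's inequality, Novikov's condition holds on all short intervals. Hence $(X,W)$ solves \eqref{SDE} under an equivalent measure $\P_0$, and
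\begin{equation}\label{dens}
\frac{d\P}{d\P_0}=\exp\Big(\int_0^T\theta_t\cdot dW(t)-\frac12\int_0^T|\theta_t|^2dt\Big).
\end{equation}
Since $W=\int\Sigma^{-1}dX$, the law of $X$ under $\P_0$ determines the joint law of $X$ and this density. This proves the second assertion.

Conversely, \eqref{SDE} has a weak solution, because $\Sigma$ is bounded and continuous in $x$ \cite[Section 6.1]{SV}. Define $\theta$ by \eqref{theta}. Gronwall's lemma gives the same exponential bound, and \eqref{dens} yields a solution of \eqref{SVIE}.
\end{proof}

For $\eps\in(0,1)$, the equation with constant delay
\begin{equation}\label{delayed}
dY(t)=\Sigma(t,Y^{[t-\eps]})\,dW(t),\qquad Y(0)=x_0(0),
\end{equation}
has a unique solution, constructed by steps. Its law $P^\eps$ does not depend on the probability space. To prove uniqueness we show that, for every weak solution $X$ of \eqref{SDE} and every bounded Lipschitz $\phi:\cC\to\R$,
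\begin{equation}\label{goal}
\lim_{\eps\to0}\int\phi\,dP^\eps=\E\phi(X).
\end{equation}
The regularity of $\Sigma$ at scale $r\in(0,1]$ is measured by
\[
q(t,x,r)=1+\frac1r\sup\big\{|\Sigma(t,y)-\Sigma(t,x)|^2:\ y\in\cC,\ \|y-x\|\le2r\big\}.
\]
For fixed $r$, this function is bounded and non-anticipative.

\section{Coupling with the delayed equation}

Let $(X,W)$ be a weak solution of \eqref{SDE} on $(\Omega,\cF,(\cF_t),\P)$. Fix a nondecreasing right-continuous step function $r:[0,T]\to(0,1]$, and a bounded non-anticipative function $\kappa(t,x)\ge q(t,x,r(t))$. On the open unit ball put $V(u)=(1-|u|^2)^{-1}$. This function is convex, $\nabla V(u)=2uV(u)^2$, and $|D^2V|\le CV^3$.

We define $Y$, starting from $x_0(0)$, by
\begin{equation}\label{coup}
dY(t)=\Sigma(t,Y^{[t-\eps]})\big(dW(t)-\gamma_t\,dt\big),
\end{equation}
where
\begin{gather*}
U_t=\frac{Y(t)-X(t)}{r(t)},\qquad \kappa_t=\kappa(t,Y^{[t-\eps]}),\qquad g_t=\one_{\{t<S\}}\kappa_t\nabla V(U_t),\\
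\gamma_t=\Sigma(t,X)^{\top}g_t,\qquad a_t=\Sigma(t,X)\gamma_t,\\
S=\inf\big\{t\le T:\ V(U_t)\ge1/\eps\ \text{ or }\ \|Y^{[t]}-Y^{[t-\eps]}\|\ge r(0)\big\},\qquad\inf\emptyset=\infty .
\end{gather*}
To construct $Y$, first omit the indicator and replace $\nabla V$ by a bounded Lipschitz function that agrees with it on $\{V\le1/\eps\}$. On each interval of length $\eps$, \eqref{coup} is then an SDE with random Lipschitz coefficients. Solve it, define $S$, and continue after $S$ with $\gamma=0$. The jumps of $r$ can only decrease $V(U)$, so $V(U)\le1/\eps$ up to time $S$. Thus $\gamma$ is bounded, and we may set
\[
L=\exp\Big(\int_0^T\gamma_t\cdot dW(t)-\frac12\int_0^T|\gamma_t|^2dt\Big),\qquad d\Q=L\,d\P,\qquad\widetilde W=W-\int_0^\cdot\gamma_t\,dt .
\]

\begin{proposition}\label{coupling}
Assume {\bf(A1)}--{\bf(A2)}. For $p\ge1$ there are constants $C_p$, depending only on $p,n,K$, such that the following hold.
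\begin{itemize}
\item[(i)] Under $\Q$ the process $Y$ has law $P^\eps$, and
\begin{equation}\label{diff}
d(Y-X)(t)=R_t\,d\widetilde W(t)-a_t\,dt .
\end{equation}
Here $|Y(t)-X(t)|\le r(t)$ for $t\le S$, and $|R_t|^2\le\kappa_t\,r(t)$ for $t<S$.
\item[(ii)] For fixed $r$ and $\kappa$, we have $\Q(S\le T)\to0$ as $\eps\to0$.
\item[(iii)] If $r$ is constant, then $\E^\Q\int_0^{S\wedge T}\kappa_tV(U_t)^pdt\le r+C_p\,\E^\Q\int_0^{S\wedge T}\kappa_t\,dt$.
\item[(iv)] If $\kappa$ is constant, then $\sup_t\E^\Q[V(U_t)^p\one_{\{t<S\}}]\le C_p$.
\end{itemize}
\end{proposition}

\begin{proof}
Under $\Q$, the process $\widetilde W$ is a Brownian motion and $Y$ solves \eqref{delayed} driven by $\widetilde W$. Also $dX=\Sigma(t,X)d\widetilde W+a_tdt$. This gives \eqref{diff} with $R_t=\Sigma(t,Y^{[t-\eps]})-\Sigma(t,X)$. Since $r$ is nondecreasing, $\|Y^{[t-\eps]}-X^{[t]}\|\le r(0)+r(t)\le 2r(t)$ for $t<S$. The definition of $q$ now gives (i).

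Put $\lambda_t=\kappa_t/r(t)$. By It\^o's formula, before $S$ and between the jumps of $r$, the $\Q$-drift of $V(U)^p$ is at most
\[
\lambda_t\big(-pV^{p-1}|\Sigma(t,X)^\top\nabla V|^2+C_pV^{p+2}\big).
\]
Since $|\Sigma^\top\nabla V|^2\ge4K^{-2}(V^4-V^3)$, this is at most
\begin{equation}\label{lyap}
\lambda_t\big(C_p-V(U_t)^p\big)
\end{equation}
with a new constant $C_p\ge1$. The jumps of $V(U)^p$ are nonpositive, and $V(U_0)=1$.

Integrating \eqref{lyap} gives (iii). Taking $p=1$ gives $\E^\Q V(U_{S\wedge T})\le1+C_1T\sup\kappa/r(0)$, so the probability that $V(U)$ reaches $1/\eps$ by time $S\wedge T$ is $O(\eps)$. The other cause of stopping also has vanishing probability, because the laws $P^\eps$ are tight. This proves (ii).

If $\kappa$ is constant, then $\Lambda_t=\int_0^t\lambda_sds$ is deterministic, and \eqref{lyap} yields
\[
\E^\Q\big[e^{\Lambda_{t\wedge S}}V(U_{t\wedge S})^p\big]\le1+C_p(e^{\Lambda_t}-1).
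\]
Restricting to $\{t<S\}$ and dividing by $e^{\Lambda_t}$ proves (iv).
\end{proof}

\section{A sufficient condition for uniqueness in law}

\begin{theorem}\label{main}
Assume {\bf(A1)}--{\bf(A2)}. Suppose that, for some $\alpha\in[0,1/4)$,
\begin{equation}\label{mod}
|\Sigma(t,x)-\Sigma(t,y)|\le C\,\omega_\alpha(\|x-y\|),\qquad t\in[0,T],\ x,y\in\cC .
\end{equation}
Then \eqref{SVIE} has a weak solution, and it is unique in law. Moreover $P^\eps$ converges weakly to the law of the solution of \eqref{SDE}.
\end{theorem}

\begin{proof}
By Proposition \ref{red} it suffices to prove \eqref{goal}. After rescaling time we may take $T=1$. Fix $\beta>0$ with $2\alpha<1/2-\beta$. For a large integer $m$ put
\[
N=m2^m,\qquad H=2^{6m},\qquad r_l=H^{2l-4N}\quad(0\le l\le N),\qquad\kappa=2^{(1/2-\beta)m}.
\]
Since $\log(1/r_0)\le Cm^22^m$, assumption \eqref{mod} gives $q(t,x,r_l)\le C(m^22^m)^{2\alpha}\le\kappa$ for all $l$, once $m$ is large. We call the intervals $J_i=[i2^{-m},(i+1)2^{-m})$, $0\le i<2^m$, windows. Below, $o(1)$ refers to $m\to\infty$.

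\medskip\noindent\emph{Step 1: a random schedule of radii.}
Let $\xi=(\xi_{j,k})$, with $0\le j<m$ and $0\le k<2^{m-j}$, be independent fair bits. We write $\mathbf E$ for the average over the bits. Set
\[
l_\xi(i)=\sum_{j=0}^{m-1}2^j\Big(\lfloor i2^{-j}\rfloor+\xi_{j,\lfloor i2^{-j}\rfloor}\Big),\qquad0\le i<2^m .
\]
Each summand is nondecreasing in $i$ and lies in $[0,2^m]$. So $l_\xi$ is nondecreasing, with values in $\{0,\dots,N\}$.

For an independent copy $\xi'$, let $I=\#\{i:l_\xi(i)=l_{\xi'}(i)\}$. By uniqueness of binary expansions, $l_\xi(i)=l_{\xi'}(i)$ if and only if all $m$ bits used at $i$ agree. The pairs $(j,k)$ form a binary tree below an added root. Hence $I$ is the size of generation $m$ of a Galton--Watson process with offspring law $\mathrm{Bin}(2,1/2)$. The generating function of this law sends $1+y$ to $1+y+y^2/4$, and $(y+y^2/4)^{-1}\ge y^{-1}-1/4$. Iterating $m$ times gives
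\begin{equation}\label{GW}
\mathbf E(1+y)^I\le1+2y,\qquad0<y\le2/m .
\end{equation}

\medskip\noindent\emph{Step 2: frequency localization of the drift.}
Fix $\xi$. Apply Proposition \ref{coupling} with the constant $\kappa$ and with $r(t)=r_{l_\xi(i)}$ on $J_i$, setting $r(1)=r(1-)$. For a dyadic number $h$, let $\mathsf A_h$ be the operator that averages a function over each dyadic interval of length $h$. Write $\|\cdot\|_J$ for the norm of $L^2(J)$.

Let $G_\xi$ be the event that $S>1$ and that, on every window $J$ with its radius $r$,
\begin{equation}\label{good}
\|g\|_J^2\le2^{-\beta m},\qquad\|\mathsf A_{rH}\,a\|_J\le2^{-2m},\qquad\|g-\mathsf A_{r/H}\,g\|_J\le2^{-2m}.
\end{equation}
Note that $rH\le2^{-m}$, so the averages stay within $J$.

By (iv) and Jensen's inequality, $\E^\Q\|g\|_J^{2p}\le C_p(\kappa^22^{-m})^p=C_p2^{-2\beta mp}$. The first bound in \eqref{good} therefore fails on some window with probability at most $C_p2^{m-\beta mp}$. This is $o(1)$ if $p>1/\beta$.

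Next let $D\subset J$ be an interval of length $h=rH$. Integrating \eqref{diff} over $D\cap[0,S)$ gives
\[
\E^\Q\Big|\frac1h\int_Da_t\,dt\Big|^2\le\frac{2\kappa rh+8r^2}{h^2}\le\frac{C\kappa}H .
\]
Finally let $s,t\in J$ with $|t-s|\le r/H$. By \eqref{diff}, (iv) and the Burkholder--Davis--Gundy inequality, the $L^4(\Q)$ norm of $(U_t-U_s)\one_{\{S>1\}}$ is at most $C(\kappa/H)^{1/2}$. Convexity of $V$ gives $|\nabla V(u)-\nabla V(v)|\le C(V(u)+V(v))^3|u-v|$. Using (iv) again, we obtain
\[
\E^\Q\big[|g_t-g_s|^2\one_{\{S>1\}}\big]\le C\kappa^3/H .
\]
Consequently
\[
\E^\Q\Big[\one_{\{S>1\}}\sum_J\big(\|\mathsf A_{rH}\,a\|_J^2+\|g-\mathsf A_{r/H}\,g\|_J^2\big)\Big]\le\frac{C\kappa^3}H\le C2^{-9m/2}.
\]
So the probability that $S>1$ and one of the last two bounds in \eqref{good} fails is at most $C2^{-m/2}$.

These estimates are uniform in $\xi$ and $\eps$. Since $\xi$ takes finitely many values, (ii) provides $\eps_m>0$ such that
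\begin{equation}\label{first}
\Q_\xi(G_\xi)=1-o(1),\qquad\text{uniformly in $\xi$ and }\eps\le\eps_m .
\end{equation}

\medskip\noindent\emph{Step 3: the averaged density.}
Fix $\eps\le\eps_m$. All the couplings are built from the same pair $(X,W)$. Mark those belonging to $\xi'$ by a prime. The choice $\gamma=\Sigma^\top g$ gives
\[
\gamma\cdot\gamma'=a\cdot g'=g\cdot a' .
\]
Work on $G_\xi\cap G_{\xi'}$. On a window where the two radii agree, $\int_J\gamma\cdot\gamma'dt\le K^22^{-\beta m}$. On a window where $r<r'$, put $h=rH$, so that $h\le r'/H$. Since $\mathsf A_h$ is an orthogonal projection whose range contains that of $\mathsf A_{r'/H}$,
\[
\int_Ja\cdot g'\,dt\le\|\mathsf A_ha\|_J\|g'\|_J+\|a\|_J\|g'-\mathsf A_{r'/H}\,g'\|_J\le(1+K^2)2^{-2m}.
\]
The case $r>r'$ is symmetric. Summing over the windows,
\[
\int_0^1\gamma\cdot\gamma'\,dt\le K^22^{-\beta m}I+(1+K^2)2^{-m}\qquad\text{on }G_\xi\cap G_{\xi'} .
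\]
The product $L_\xi L_{\xi'}$ equals $\exp(\int_0^1\gamma\cdot\gamma'dt)$ times the stochastic exponential of $\int(\gamma+\gamma')\cdot dW$, which has mean one. Put $\bar L=\mathbf E[L_\xi\one_{G_\xi}]$. By \eqref{GW},
\[
\E\bar L^2\le e^{(1+K^2)2^{-m}}\,\mathbf E\exp\big(K^22^{-\beta m}I\big)=1+o(1).
\]
By \eqref{first}, $\E\bar L=1-o(1)$. Hence $\E(\bar L-1)^2=o(1)$.

For every $\xi$ we have $\int\phi\,dP^\eps=\E[L_\xi\phi(Y_\xi)]$, and $\|Y_\xi-X\|\le r_N$ on $G_\xi$. Averaging over $\xi$ and using \eqref{first}, we get
\[
\int\phi\,dP^\eps=\E[\bar L\phi(X)]+o(1)=\E\phi(X)+o(1),
\]
uniformly in $\eps\le\eps_m$. This proves \eqref{goal}.
\end{proof}

\section{Uniqueness in law for state-dependent delays}

L\'evy's modulus corresponds to $\alpha=1/2$, so Theorem \ref{main} does not reach state-dependent delays. For these we use a criterion that asks for the exponent $1/2$ only on average. Let $\cM$ be the class of continuous martingales $Y$, on arbitrary filtered spaces, with $Y(0)=x_0(0)$ and $K^{-2}\mathrm{Id}\,dt\le d\langle Y\rangle_t\le K^2\mathrm{Id}\,dt$.

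\begin{proposition}\label{crit}
Assume {\bf(A1)}--{\bf(A2)} and
\begin{equation}\label{avg}
\liminf_{r\to0}\ \sup_{Y\in\cM}\ \E\int_0^Tq(t,Y,r)^3\,dt<\infty .
\end{equation}
Then the conclusions of Theorem \ref{main} hold.
\end{proposition}

\begin{proof}
Let $r\to0$ along a sequence for which the supremum in \eqref{avg}, taken at $2r$, stays bounded. Apply Proposition \ref{coupling} with the constant radius $r$ and with $\kappa(t,x)=q(t,x,r)$. The constants below do not depend on $r$ or $\eps$.

For $t<S$ we have $\|Y^{[t-\eps]}-Y^{[t]}\|\le r$, and so $\kappa_t\le8q(t,Y,2r)$. Since $Y\in\cM$ under $\Q$, it follows that $\E^\Q\int_0^{S\wedge T}\kappa_t^3dt\le C$. By (iii) and the Cauchy--Schwarz inequality,
\begin{equation}\label{energy}
\E^\Q\int_0^T|g_t|^2dt\le4\Big(\E^\Q\int_0^{S\wedge T}\kappa_t^3dt\Big)^{1/2}\Big(\E^\Q\int_0^{S\wedge T}\kappa_tV(U_t)^8dt\Big)^{1/2}\le C .
\end{equation}
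Thus $\E[L\log L]\le C$, and the densities $L$ are uniformly integrable. By \eqref{diff} we also have
\begin{equation}\label{osc}
\sup_t\E^\Q\Big|\int_0^ta_s\,ds\Big|^2\le Cr .
\end{equation}

Let $M_t=\E[\phi(X)|\cF_t]$, and write $d\langle M,W\rangle_t=Z_tdt$ with $\E\int_0^T|Z_t|^2dt<\infty$. Let $\tau_m$ be the first time at which $\int_0^t|Z_s|^2ds=m$, or $T$ if there is none. Then $\P(M_{\tau_m}\ne\phi(X))\to0$ as $m\to\infty$. By uniform integrability the same holds under $\Q$, uniformly in $r$ and $\eps$. Integration by parts gives
\[
\E^\Q M_{\tau_m}-\E\phi(X)=\E^\Q\int_0^{\tau_m}\gamma_t\cdot Z_t\,dt=\E^\Q\int_0^Ta_t\cdot\zeta_t\,dt,
\]
where $\zeta_t=\one_{\{t\le\tau_m\}}(\Sigma(t,X)^{-1})^\top Z_t$. The process $\zeta$ does not depend on $r$ or $\eps$.

Let $\zeta^l$ be obtained by averaging $\zeta$ over $l$ equal subintervals of $[0,T]$. The random variable $\|\zeta-\zeta^l\|_{L^2(0,T)}$ is bounded by $K\sqrt m$ and tends to zero $\P$-almost surely. It therefore tends to zero in $L^2(\Q)$, uniformly in $r$ and $\eps$. By \eqref{energy} and \eqref{osc},
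\[
\Big|\E^\Q\int_0^Ta_t\cdot\zeta_t\,dt\Big|\le C\big(\E^\Q\|\zeta-\zeta^l\|^2_{L^2(0,T)}\big)^{1/2}+C_{l,m}\sqrt r .
\]
Let $r\to0$, then $l\to\infty$, then $m\to\infty$. We find that $\E^\Q\phi(X)\to\E\phi(X)$ as $r\to0$, uniformly in $\eps$. Finally, (i) gives
\[
\Big|\int\phi\,dP^\eps-\E^\Q\phi(X)\Big|\le Cr+C\,\Q(S\le T),
\]
and \eqref{goal} follows from (ii).
\end{proof}

We now introduce the assumptions on the delays.
\begin{description}
\item[(A3)] $\Sigma(t,x)=\hat\sigma\big(t,x(\rho_1(t,x)),\dots,x(\rho_d(t,x))\big)$, where $\hat\sigma(t,\cdot)$ is Lipschitz uniformly in $t$. Each lag $\rho_j(t,x)\le t$ is non-anticipative and satisfies $|\rho_j(t,x)-\rho_j(t,y)|\le\ell\|x-y\|$.
\item[(A4)] For some $c_0>0$, each lag $\rho=\rho_j$ is of one of the following types.
\begin{itemize}
\item[(I)] $\rho(t,x)=\varrho(t,x(t))$, where $\varrho$ is Lipschitz on $[0,T]\times\R^n$, $\varrho(t,y)\le t$, and $\varrho(t,y)-\varrho(s,y)\ge c_0(t-s)$ for $s\le t$.
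\item[(II)] $\rho(t,x)-\rho(s,x)\ge c_0(t-s)$ for $s\le t$ and $x\in\cC$.
\end{itemize}
\end{description}
Type (I) contains $t-\delta(x(t))$ for every Lipschitz $\delta\ge0$, whatever its zero set. Such a lag is in general not monotone along the solution. Type (II) contains the threshold lags, defined by $\int_\rho^tv(x(s))ds=1$ with $v$ Lipschitz and bounded between two positive constants.

\begin{theorem}\label{sdd}
Assume {\bf(A1)}--{\bf(A4)}. Then \eqref{SVIE} has a weak solution, and it is unique in law.
\end{theorem}

\begin{proof}
We verify \eqref{avg}. Let $Y\in\cM$, extended by $x_0$ before $0$ and by a constant after $T$. Let $r=2^{-k}$ with $k$ large. All constants are independent of $Y$ and $k$.

For $i\in\mathbb Z$, let $o_i$ be $r^{-1}$ times the squared oscillation of $Y$ on $[(i-2\ell)r,(i+1+2\ell)r]$. By the exponential martingale inequality, there is $c>0$ such that $\exp(c\,o_i)$ has conditional expectation at most $C$, given the past at the left end of this interval. In particular $\|o_i\|_{L^p}\le Cp$. Put $F(z)=o_i^3$ for $z\in[ir,(i+1)r)$. Since $x_0$ is Lipschitz, $F\le C$ on $(-\infty,-1]$.

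If $\|y-Y\|\le2r$ and $\rho_j(t,Y)\in[ir,(i+1)r)$, then
\[
|y(\rho_j(t,y))-Y(\rho_j(t,Y))|\le2r+\sqrt{r\,o_i}.
\]
So $q(t,Y,r)^3\le C+C\sum_jF(\rho_j(t,Y))$, and it suffices to bound $\E\int_0^TF(\rho(t,Y))dt$ for each lag. For a lag of type (II), this is at most $C+c_0^{-1}\E\int_{-1}^TF(z)dz\le C$.

Now let $\rho$ be of type (I). Put
\[
\nu=2n+2,\qquad M=k^{6\nu+2},\qquad h=Mr,\qquad\delta(t,y)=t-\varrho(t,y).
\]
Krylov's estimate \cite[Chapter 2]{Kr} states that $\E\int_0^Tf(t,Y(t))dt\le C\|f\|_{L^{n+1}}$ for $Y\in\cM$ and Borel $f\ge0$. Apply it to $f^2e^{-|y-Y(0)|}$ and use the Cauchy--Schwarz inequality. Since $\sup_t\E e^{|Y(t)-Y(0)|}\le C$, we obtain
\begin{equation}\label{kry}
\E\int_0^Tf(t,Y(t))\,dt\le C\Big(\int f^\nu\,d\pi\Big)^{1/\nu},\qquad\pi(dt,dy)=e^{-|y-Y(0)|}\,dt\,dy .
\end{equation}
We split the time integral according to the size of $\delta(t,Y(t))$.

\medskip\noindent\emph{Delays at most $r$.}
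Here $F(\rho)\le\sup_{[t-r,t]}F$, which has bounded expectation.

\medskip\noindent\emph{Delays between $r$ and $2h$.}
Here $F(\rho)\le\sup_{[t-2h,t]}F$. This is the cube of a maximum of at most $CM$ variables with exponential tails, so its $L^2$ norm is at most $C(\log k)^3$. Let $\mathcal R_k$ be the union, over the lags of type (I), of the sets $\{(t,y):r<\delta(t,y)<2h\}$. By \eqref{kry}, the contribution is at most
\[
C(\log k)^3\,\pi(\mathcal R_k)^{1/(2\nu)}.
\]
A point belongs to at most $C\log N$ of the sets $\mathcal R_k$, $N\le k\le2N$. Hence one of these sets has $\pi(\mathcal R_k)\le CN^{-1}\log N$. The contribution thus tends to zero along a sequence of values of $k$ that does not depend on $Y$.

\medskip\noindent\emph{Delays at least $2h$.}
Let $\Theta=\sup_zh^{-1}\int_z^{z+h}F(z')^\nu dz'$. We claim that $\E\Theta\le C$. Consider an average of $M+1$ consecutive variables $o_i^{3\nu}$. Split the indices into a bounded number of residue classes, so that within each class the defining intervals are disjoint. Subtracting the conditional means, which are bounded, leaves martingale differences. By Burkholder's inequality, the average has $L^k$ norm at most
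\[
C+Ck\cdot k^{3\nu}M^{-1/2}\le C .
\]
Up to constants, $\Theta$ is bounded by the maximum of $C2^k$ such averages. So $\|\Theta\|_{L^k}\le C(C2^k)^{1/k}\le C$, as claimed.

Fix an interval $[s,s+h]\subset[0,T]$. On it, the random function
\[
f(t,y)=F(\varrho(t,y))\one_{\{\delta(t,y)\ge2h\}}
\]
is $\cF_s$-measurable, because $\varrho(t,y)\le s-h$ whenever the indicator is nonzero. Conditionally on $\cF_s$, the process $h^{-1/2}(Y(s+h\,\cdot)-Y(s))$ is a martingale with the same bounds on its bracket. Applying \eqref{kry} to it on $[0,1]$ gives
\[
\E\Big[\int_s^{s+h}f(t,Y(t))dt\,\Big|\,\cF_s\Big]\le Ch\,\sup_y\Big(\frac1h\int_s^{s+h}f(t,y)^\nu dt\Big)^{1/\nu}\le Ch\,\Theta^{1/\nu}.
\]
The last inequality holds because the slope of $\varrho(\cdot,y)$ lies between $c_0$ and $C$. Take expectations and cover $[0,T]$ by at most $2T/h$ such intervals. This contribution is bounded too, which proves \eqref{avg}.
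\end{proof}

\section{Failure of uniqueness in law}

In this section $n=1$, $T=2$, $x_0=0$, $b=0$ and $\sigma(t,s,x)=\Sigma(s,x)$. Both examples use the same construction. Given $\vartheta>0$, put
\[
w_k=k^{-1-\vartheta},\qquad t_k=1+3\sum_{j\ge k}w_j,\qquad s_k=\sqrt k\,2^{-4k},\qquad N_k=\lceil k^\vartheta s_k^{-2}\rceil .
\]
We consider $k\ge k_0$, with $k_0$ large. Let $I_k$ be the middle third of $[t_{k+1},t_k]$. Let $\psi_k:\R\to[0,1]$ be smooth, supported in $(t_{k+1},t_k)$ and equal to $1$ on $I_k$, with $|\psi_k'|\le C/w_k$.

Divide $I_k$ into $N_k$ equal parts, with corresponding increments $\Delta_lx$, and define the realized volatility
\[
v_k(x)=\Big(\frac1{w_k}\sum_{l=1}^{N_k}(\Delta_lx)^2\Big)^{1/2}.
\]
Then
\begin{equation}\label{lipv}
|v_k(x)-v_k(y)|\le\frac{2s_k}{d_k}\|x-y\|,\qquad\text{where }\ d_k=s_k\sqrt{w_k/N_k}\asymp s_k^2\,k^{-1/2-\vartheta}.
\end{equation}
The chi-square tail bound gives $\P(|v_k(B)-1|>s_k/32)\le2\exp(-ck^\vartheta)$. Hence, almost surely,
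\begin{equation}\label{test}
|v_k(B)-1|\le s_k/32\qquad\text{for all large }k .
\end{equation}

\begin{lemma}\label{relay}
Let $\Sigma$ be bounded and non-anticipative. Suppose that $\Sigma=1$ for $t\le1$, that $\Sigma(t,x)$ depends only on $x^{[t-1/2]}$ for $t>t_{k_0}$, and that
\[
\Sigma(t,x)=\Sigma_k\big(t,x^{[1]},\chi_k(x)\big),\qquad t\in(t_{k+1},t_k],
\]
where $\Sigma_k$ are uniformly bounded Borel functions and $\chi_k(x)\in[0,1]$ is a Borel function of $x^{[t_{k+1}]}$. For $\iota\in\{0,1\}$, let $\bar X^\iota$ solve the equation obtained by replacing every $\chi_k$ by $\iota$. Suppose that, for both values of $\iota$, almost surely $\chi_k(\bar X^\iota)=\iota$ for all large $k$. Then $dX=\Sigma(t,X)dB$ has two strong solutions with mutually singular laws.
\end{lemma}

\begin{proof}
Let $X^{\iota,j}$ equal $\bar X^\iota$ up to time $t_{j+1}$ and solve the true equation afterwards. It is constructed in finitely many steps and is adapted to $B$. Let $\Omega_j$ be the event that $\chi_k(\bar X^\iota)=\iota$ for all $k>j$.

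On $\Omega_j$, induction over the intervals and the local property of stochastic integrals give $X^{\iota,j'}=X^{\iota,j}$ for all $j'\ge j$. On the same event, the integrand of $X^{\iota,j}$ equals $\Sigma(t,X^{\iota,j})$ for all $t$. Since $\P(\Omega_j)\to1$, the limit $X^\iota=\lim_jX^{\iota,j}$ is a strong solution. Finally $\chi_k(X^\iota)\to\iota$ almost surely, so the two laws are mutually singular.
\end{proof}

\begin{theorem}\label{ex1}
For every $\alpha>1/4$ there is a continuous non-anticipative function $\Sigma:[0,2]\times\cC\to[1,2]$ satisfying \eqref{mod}, such that $dX=\Sigma(t,X)dB$, $X(0)=0$, has two strong solutions with mutually singular laws.
\end{theorem}

\begin{proof}
We may assume $\alpha\le1/2$. Then $\omega_\alpha$ is increasing and $\omega_\alpha(r)/r$ is decreasing. Take $\vartheta=2\alpha-1/2$, and set
\[
\chi_{k-1}(x)=1\wedge\Big(\frac{2(v_k(x)-1)}{s_k}-\frac12\Big)^+,\qquad\Sigma(t,x)=1+\sum_{k\ge k_0}\psi_k(t)\,s_k\,\chi_k(x).
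\]
We have $v_k(\bar X^\iota)=(1+\iota s_k)v_k(B)$. By \eqref{test}, $\chi_{k-1}(\bar X^\iota)=\iota$ for all large $k$, so Lemma \ref{relay} applies.

For $t\in(t_{k+1},t_k]$, \eqref{lipv} gives
\[
|\Sigma(t,x)-\Sigma(t,y)|\le4s_k\Big(1\wedge\frac{\|x-y\|}{d_{k+1}}\Big)\le\frac{4s_k}{\omega_\alpha(d_{k+1})}\,\omega_\alpha(\|x-y\|).
\]
Since $d_k\asymp s_k^2k^{-2\alpha}$ and $\log(1/d_k)\asymp k$, we have $\omega_\alpha(d_{k+1})\asymp s_k$. This proves \eqref{mod}.
\end{proof}

\begin{theorem}\label{ex2}
For every $\eta\in(0,1/2)$ there is a non-anticipative functional $\delta:[0,2]\times\cC\to[1-\eta,1+\eta]$ with the following properties. It is continuously Fr\'echet differentiable with bounded derivative, it is $\eta$-Lipschitz in $x$, and equation \eqref{bad} has two strong solutions with mutually singular laws.
\end{theorem}

\begin{proof}
Take $\vartheta=1/4$ and $r_k=2^{-8k}$, and write $\hat\sigma(y)=1+\frac12\sin y$. Then $s_k=\sqrt{kr_k}$ and $d_k\asymp k^{1/4}r_k$.

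We use the following interpolation fact. Suppose that finitely many subsets of $\R^m$ are at mutual distance at least $D$ in the supremum norm, and that each is assigned a value in $[0,c]$. Then there is a smooth function with values in $[0,c]$ and Lipschitz constant at most $2c/D$ that takes the assigned values. Indeed, assign the values on the $D/4$-neighbourhoods, take a Lipschitz extension, truncate and mollify. Each family of sets below is defined by finitely many values of the path, and the distance estimates use only those values.

\medskip\noindent\emph{Locating a fast increment.}
For $0\le i<2^k$, let $A_{k,i}$ be the set of paths such that $|x(ir_k)|\le1$, $|x((i+1)r_k)|\le1$, and
\[
x((l+1)r_k)-x(lr_k)\le s_k\quad(0\le l<i),\qquad x((i+1)r_k)-x(ir_k)\ge s_k+2^{-6k}.
\]
These sets are at mutual distance at least $2^{-6k}/2$. So there is a smooth functional $z_k$ with values in $[0,2^{-7k}]$ that equals $ir_k$ on $A_{k,i}$ and has Lipschitz constant at most $4\cdot2^{-k}$. It depends only on $x^{[1]}$.

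Consider the first $2^k$ Brownian increments of length $r_k$. The probability that none exceeds $s_k$ is at most $\exp(-c\,2^ke^{-k/2}/\sqrt k)$. The probability that one of them lies in $(s_k,s_k+2^{-6k})$ is at most $2^{-k}$. Hence, almost surely, $B\in\bigcup_iA_{k,i}$ for all large $k$.

\medskip\noindent\emph{Reading the bit.}
For $\iota\in\{0,1\}$ put
\[
E_k^\iota=\bigcup_i\Big\{x\in A_{k,i}:\ \big|v_k(x)-\hat\sigma\big(x((i+\iota)r_k)\big)\big|\le s_k/16\Big\}.
\]
Let $x\in E_k^0$ and $y\in E_k^1$. If their indices $i$ differ, then $\|x-y\|\ge2^{-6k}/2\ge d_k$. If their indices agree, we use $\frac14\le\hat\sigma'\le\frac12$ on $[-1,1]$ to get
\[
v_k(y)-v_k(x)\ge\hat\sigma\big(y((i+1)r_k)\big)-\hat\sigma\big(x(ir_k)\big)-\frac{s_k}8\ge\frac{s_k}8-\frac12\|x-y\| .
\]
By \eqref{lipv}, $\|x-y\|\ge cd_k$. So there is a smooth functional $\chi_{k-1}$ with values in $[0,1]$ that equals $\iota$ on $E_k^\iota$ and depends only on $x^{[t_k]}$. The Lipschitz constant of $r_{k-1}\chi_{k-1}$ is at most $Cr_k/d_k\le Ck^{-1/4}$.

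\medskip\noindent\emph{The delay.}
Choose a smooth nondecreasing function $\rho_0$ that vanishes on $[1,t_{k_0}]$ and satisfies $|\rho_0(t)-(t-1)|\le2(t_{k_0}-1)$. Define $\delta$ by
\[
t-\delta(t,x)=\rho_0(t)+\sum_{k\ge k_0}\psi_k(t)\big(z_k(x)+r_k\chi_k(x)\big).
\]
The terms of the sum are smooth, have disjoint supports in $t$, and have $C^1$ norms at most $Ck^{-1/4}$. So the series converges in $C^1$, and $\delta$ satisfies the stated bounds if $k_0$ is large.

For $t\le1$ the lag is nonpositive, so $\bar X^\iota=B$ on $[0,1]$. If $B\in A_{k,i}$, then the volatility of $\bar X^\iota$ on $I_k$ is the constant $\hat\sigma(B((i+\iota)r_k))\le3/2$. By \eqref{test}, almost surely $\bar X^\iota\in E_k^\iota$ for all large $k$. Lemma \ref{relay} completes the proof.
\end{proof}

\begin{remark}
This example satisfies {\bf(A1)}--{\bf(A3)}, so {\bf(A4)} cannot be dropped from Theorem \ref{sdd}. If $dB(t)$ is replaced by $dt$ in \eqref{bad}, every solution is Lipschitz and Gronwall's lemma gives uniqueness. The loss of uniqueness is thus caused by the noise, although the noise is nondegenerate.
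\end{remark}

\section{Optimal consumption with a state-dependent delay}

We conclude with a nondegenerate version of the consumption problem of \cite{KA}, under full observation of the state. Let $n=1$ and consider the cash flow
\begin{equation}\label{cash}
X(t)=x_0(t)+\int_0^t\big[b(t,s,X)-u(s,X)\big]ds+\int_0^t\Sigma(s,X)\,dB(s).
\end{equation}
Assume the hypotheses of Theorem \ref{main} or of Theorem \ref{sdd}. A consumption rate $u$ is a non-anticipative function with values in $[u_1,u_2]\subset(0,\infty)$. Each $u$ determines a unique law $P_u$. For a bounded Borel function $g$ we may therefore define
\[
J(x_0,u)=\E^{P_u}\Big[g(X(T))+\int_0^T\log u(t,X)\,dt\Big].
\]

Let $P_0$ be the law without consumption. Uniqueness of $P_0$ implies that, in the augmented filtration of $X$, every martingale is a constant plus a stochastic integral with respect to $B$ \cite[Theorem III.4.29]{JS}. Put $\mathcal H(p)=\max_{u_1\le v\le u_2}(\log v-vp)$, which is a Lipschitz function. By the usual contraction argument, the backward equation
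\[
\mathcal Y(t)=g(X(T))+\int_t^T\mathcal H(p(s))\,ds-\int_t^Tp(s)\Sigma(s,X)\,dB(s)
\]
has a unique square integrable solution under $P_0$. We take a version of $p$ that is a non-anticipative function of $X$. The classical verification argument of \cite{HL} now applies.

\begin{theorem}
Under these assumptions $\sup_uJ(x_0,u)=\mathcal Y(0)$. A consumption rate is optimal if and only if it agrees, $dt\otimes P_0$-almost everywhere, with
\[
\hat u(t)=\Big(\frac1{u_2}\vee\Big(p(t)\wedge\frac1{u_1}\Big)\Big)^{-1}.
\]
\end{theorem}

\begin{proof}
By uniqueness in law for \eqref{cash}, $P_u$ is the Girsanov transform of $P_0$ under which $B+\int_0^\cdot u\,\Sigma^{-1}ds$ is a Brownian motion. Its density is square integrable, so the integral of $p\Sigma$ against this Brownian motion is a $P_u$-martingale. Taking expectations in the backward equation gives
\[
\mathcal Y(0)-J(x_0,u)=\E^{P_u}\int_0^T\big[\mathcal H(p(t))-\log u(t,X)+u(t,X)p(t)\big]dt .
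\]
The integrand is nonnegative and vanishes exactly when $u(t,X)=\hat u(t)$. Since $P_u$ and $P_0$ are equivalent, the result follows.
\end{proof}

\end{document}
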